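# Existence and Regularity in Eigenvalue Optimization for the Transmission Problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The subject of this paper is the shape optimization problem

$$\min\ j(q)=\Phi\big(\lambda_1(q),\dots,\lambda_m(q)\big)+\frac{\alpha}{2}\|q\|_{H^2(\mathbb S)}^2 .$$

Here $\mathbb S$ is the unit sphere of $\mathbb R^n$, and $1+q$ is the radial function of a star-shaped inclusion of conductivity $d>0$ in the cube $(-2,2)^n$ of conductivity one. The $\lambda_i(q)$ are the Dirichlet eigenvalues of the resulting transmission problem, and $\Phi$ is locally Lipschitz. The inclusion has to contain a fixed small ball. Its boundary may touch this ball or the boundary of the cube, and the directions in which it does so form the contact set.

Kiniger and Ring [13] studied the case $n=2$, $\Phi=\lambda_1-\lambda_2$, whose finite element approximation is treated in [12]. They prove existence [13, Theorem 2.13] after restricting $q$ to a small ball of $H^2$, which is justified for large $\alpha$. They then show that the optimal control belongs to $H^4$ [13, Lemma 2.41]. This needs two further hypotheses: $\lambda_1$ and $\lambda_2$ are simple, and no constraint is active. Their analysis rests on the embedding $H^2\hookrightarrow C^{1,1/2}$. For $n\ge3$ admissible controls need not be Lipschitz, and for $n\ge5$ they need not be continuous.

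For Dirichlet eigenvalues of the Laplacian with a perimeter penalty, Bogosel [1] proved analyticity outside a singular set of dimension at most $n-8$. He handles multiple eigenvalues by a convex separation argument, an idea which we also use; see also [18]. Laurençot and Walker [14] obtained minimizers and their Euler–Lagrange equation for a planar transmission energy coupled to a bending energy and an obstacle.

Our constraints lead to a fourth order problem with two obstacles. The $H^3$ and $C^{1,1}$ regularity for the biharmonic obstacle problem is due to Frehse [6, 7]. The potential theoretic argument we use for the second derivatives follows [7, 3], and two obstacles are treated in low dimensions in [4]. The use of resolvents as test functions goes back to Brezis and Stampacchia [2]. The reduction of a two-sided free boundary problem to Morrey's analyticity theorem follows [11].

We prove three groups of results. The first two hold for all $n\ge2$, $d>0$, $\alpha>0$ and all locally Lipschitz $\Phi$.

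First, the problem has a solution (Theorem 2.3).

Second, every local solution belongs to $C^{1,1}(\mathbb S)\cap H^3(\mathbb S)$ and is **real analytic outside the contact set**. For $n=2$ its third derivative has bounded variation. This is our main result, Theorem 2.15. It needs no assumption on smallness, multiplicities or active constraints, and there is no singular set in any dimension.

Third, we return to $n=2$ and $\Phi=\lambda_1-\lambda_2$.

- For large $\alpha$ the solution is unique and analytic. If also $1/2<d<2$, its second eigenvalue is double, so the simplicity hypothesis of [13] fails at the solution itself (Theorem 3.2).
- If $\alpha=\beta(d-1)$ with $\beta$ small, and $d>1$ is close enough to $1$ depending on $\beta$, then every solution touches the square and is not of class $C^3$ (Theorem 3.4). Thus our planar $C^{2,1}$ regularity is optimal, and the problem has no solution for these parameters if contact with the square is forbidden.

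Section 2 contains the general theory and Section 3 the results on the planar spectral gap.

We write $N=n-1$. For functions on $\mathbb S$, the symbols $\nabla$ and $\Delta$ denote the intrinsic operators, and $B_r$ is a geodesic ball of radius $r\le1$. The $L^2(\Omega)$ scalar product is $(\cdot,\cdot)$. Constants $c$ may change from line to line.

## 2 The problem

### 2.1 Problem formulation

Let $\Omega=(-2,2)^n$, with radial function $R(\omega)=2/\max_i|\omega_i|$. The control space is $Q=H^2(\mathbb S)$, with

$$(p,q)_Q=\int_{\mathbb S}\big(\Delta p\,\Delta q+\nabla p\cdot\nabla q+pq\big)=\langle\mathcal Ap,q\rangle,\qquad \mathcal A=\Delta^2-\Delta+1 .$$

For a fixed $\bar\varepsilon\in(0,1)$, the admissible set is the closed convex set

$$Q^{\rm ad}=\{q\in Q\mid \bar\varepsilon\le 1+q\le R\ \text{ a.e.}\}. \tag{1}$$

The two phases are

$$\Omega_{q,0}=\{r\omega\mid 0\le r<1+q(\omega)\},\qquad \Omega_{q,1}=\{r\omega\mid 1+q(\omega)<r<R(\omega)\},$$

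and $\mu_q=1+(d-1)\chi_{\Omega_{q,0}}$. Let $\lambda_1(q)<\lambda_2(q)\le\dots$ be the eigenvalues of

$$(\mu_q\nabla u,\nabla v)=\lambda\,(u,v)\qquad\forall v\in H_0^1(\Omega), \tag{2}$$

with $L^2$-orthonormal eigenfunctions $u_i(q)\in H^1_0(\Omega)$. If $\Lambda_i$ are the Dirichlet eigenvalues of the Laplacian on $\Omega$, the min-max principle gives

$$\min\{1,d\}\,\Lambda_i\le\lambda_i(q)\le\max\{1,d\}\,\Lambda_i . \tag{3}$$

For $\alpha>0$ and a locally Lipschitz function $\Phi\colon(0,\infty)^m\to\mathbb R$, the problem is

$$\min_{q\in Q^{\rm ad}}\ j(q)=\Phi\big(\lambda_1(q),\dots,\lambda_m(q)\big)+\frac\alpha2\|q\|_Q^2 . \tag{4}$$

By (3), only the values of $\Phi$ on a compact box matter, and there $\Phi$ is bounded and Lipschitz. A *solution* is a global minimizer. A *local solution* minimizes $j$ over a $Q$-neighborhood of itself in $Q^{\rm ad}$.

**Remark 2.1.** For $n=2$ and $\Phi=\lambda_1-\lambda_2$, problem (10) of [13] is (4) with the strict constraint $1+q<R$. If $q\in Q^{\rm ad}$ and $0<s<1$, then $\bar\varepsilon\le1+sq<R$. Hence $Q^{\rm ad}$ is the closure of the admissible set of that problem.

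### 2.2 Transformation of the problem

We use transformations only near a given control. Let $q\in Q^{\rm ad}$ be continuous and let $\Sigma\subset\{1+q<R\}$ be compact. Choose $\eta\in C_c^\infty(\Omega\setminus\{0\})$ equal to one near $\{(1+q(\omega))\omega\mid\omega\in\Sigma\}$. For $\psi\in C^1(\mathbb S)$ supported in $\Sigma$, put

$$F(r\omega)=\eta(r\omega)\psi(\omega)\,\omega,\qquad T_F=\mathrm{Id}+F .$$

If $\|\psi\|_{C^1}$ is small, $T_F$ is a diffeomorphism of $\Omega$ which maps each ray increasingly onto itself. It therefore maps $\Omega_{q,0}$ onto $\Omega_{q+\psi,0}$. So the $\lambda_i(q+\psi)$ are the eigenvalues of the pair

$$a_\psi(u,v)=(\mu_qA_F\nabla u,\nabla v),\qquad b_\psi(u,v)=(\gamma_Fu,v), \tag{5}$$

where $\gamma_F=\det DT_F$ and $A_F=\gamma_F\,DT_F^{-1}DT_F^{-T}$. These forms depend analytically on $\psi\in C^1$ and on $d$.

### 2.3 Existence of a solution

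**Lemma 2.2.** *If $q_k,q\in Q^{\rm ad}$ and $q_k\to q$ a.e., then $\lambda_i(q_k)\to\lambda_i(q)$ for every $i$.*

*Proof.* Let $\mathcal K_q$ be the solution operator of $-\operatorname{div}(\mu_q\nabla u)=f$ in $H^1_0(\Omega)$. Subtracting the equations gives

$$\|\nabla(\mathcal K_{q_k}-\mathcal K_q)f\|_{L^2}\le c\,\|(\mu_{q_k}-\mu_q)\nabla\mathcal K_qf\|_{L^2}.$$

Multiplication by $\mu_{q_k}-\mu_q$ tends strongly to zero by dominated convergence, and $\nabla\mathcal K_q\colon L^2\to L^2$ is compact. Hence $\mathcal K_{q_k}\to\mathcal K_q$ in the operator norm of $L^2$, and the eigenvalues converge. ∎

**Theorem 2.3.** *Problem (4) has a solution for all $n\ge2$, $d>0$, $\alpha>0$ and all locally Lipschitz $\Phi$.*

*Proof.* By (3), a minimizing sequence is bounded in $Q$. A subsequence converges weakly in $Q$ and a.e. to an element of $Q^{\rm ad}$. This element is a solution by Lemma 2.2 and the weak lower semicontinuity of the norm. ∎

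### 2.4 Regularity of the eigenfunctions

Using the span of $u_1(q),\dots,u_i(q)$ in the min-max principle, we get for $p,q\in Q^{\rm ad}$

$$\lambda_i(p)\le\lambda_i(q)+|d-1|\sum_{k\le i}\int_{\Omega_{p,0}\triangle\Omega_{q,0}}|\nabla u_k(q)|^2 . \tag{6}$$

We estimate the right hand side first for arbitrary controls and then for regular ones. In both cases we reflect functions oddly, and coefficients evenly, across the faces of $\Omega$. This extends the equation to $\mathbb R^n$.

**Lemma 2.4.** *There is $\tau=\tau(n,d)\in(0,1/2]$ with the following property. If $p,q\in Q^{\rm ad}$ agree outside a ball $B_r$, then*

$$|\lambda_i(p)-\lambda_i(q)|\le c(n,d,i)\,r^{N-2+2\tau}. \tag{7}$$

*Proof.* The De Giorgi–Nash–Moser estimates [9, Chapter 8] bound $u_k(q)$ in $C^{0,\tau}(\mathbb R^n)$, uniformly in $q$. By Caccioppoli's inequality,

$$\int_{|x-x_0|<r}|\nabla u_k(q)|^2\le c\,r^{n-2+2\tau}\qquad\forall x_0\in\mathbb R^n.$$

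The set $\Omega_{p,0}\triangle\Omega_{q,0}$ lies in the cone over $B_r$, so it is covered by at most $c/r$ balls of radius $r$. Now apply (6), and exchange $p$ and $q$. ∎

The next result is a special case of Li and Nirenberg [15, Theorem 1.1], which builds on [16].

**Theorem 2.5.** *Let $D\subset\mathbb R^n$ be a bounded domain, $D'\subset\subset D$ and $0<\tau<1$. Let $D_1,\dots,D_k\subset\subset D$ be $C^{1,\tau}$ domains with disjoint closures, and let $D_0=D\setminus\bigcup_{l\ge1}\overline{D_l}$. Put $\mu=1$ on $D_0$ and $\mu=d$ elsewhere. If $u\in H^1(D)$ solves $-\operatorname{div}(\mu\nabla u)=f$, then*

$$\max_l\|u\|_{C^{1,\tau/4}(\overline{D_l}\cap D')}\le c\big(\|u\|_{L^2(D)}+\|f\|_{L^\infty(D)}\big).$$

*The constant depends on $D$, $D'$, $k$, $\tau$, a bound for $d+1/d$ and the $C^{1,\tau}$ norms of the interfaces. It does not depend on the distances between the interfaces.*

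**Corollary 2.6.** *Let $p,q\in Q^{\rm ad}$ have $C^{1,\tau}$ norm at most $C$. Every normalized eigenfunction $u$ for $\lambda_i(q)$ satisfies $\|u\|_{C^{1,\tau/4}(\overline{\Omega_{q,l}})}\le c$ for $l=0,1$, and*

$$|\lambda_i(p)-\lambda_i(q)|\le c\,\|p-q\|_{L^1(\mathbb S)} . \tag{8}$$

*Here $c$ depends only on $n,i,\tau,\bar\varepsilon,C$ and a bound for $d+1/d$.*

*Proof.* As in Lemma 2.4, $\|u\|_{L^\infty}\le c$. For $0<s<1$ let $u^s=\lambda_i(q)\mathcal K_{sq}u$. Since $1+sq<R$, reflection produces $3^n$ inclusions with disjoint closures in $(-6,6)^n$. Theorem 2.5 bounds $u^s$ in $C^{1,\tau/4}(\overline{\Omega_{sq,l}})$, uniformly in $s$.

As $s\to1$, we have $u^s\to u$ in $H^1_0$ by the proof of Lemma 2.2, and every compact subset of $\Omega_{q,l}$ eventually lies in $\Omega_{sq,l}$. So the bound passes to $u$. Estimate (8) follows from (6) and $|\Omega_{p,0}\triangle\Omega_{q,0}|\le c\|p-q\|_{L^1}$. ∎

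### 2.5 Differentiability of eigenvalue clusters

The following lemma is standard perturbation theory, cf. [10, Chapter VII].

**Lemma 2.7.** *Let $a_z$ and $b_z$ be bounded, symmetric and coercive forms on $H_0^1(\Omega)$ and $L^2(\Omega)$, respectively, depending analytically on a parameter $z$ near $0$ in a Banach space. Let $\lambda$ be an eigenvalue of $(a_0,b_0)$, and let $v_1,\dots,v_k$ be a $b_0$-orthonormal basis of its eigenspace.*

*Then, for small $z$, the sum of the eigenspaces for the eigenvalues near $\lambda$ has a $b_z$-orthonormal basis $v_l(z)$ which is analytic in $z$ and satisfies $v_l(0)=v_l$. These eigenvalues are those of the analytic symmetric matrix $M_{il}(z)=a_z(v_i(z),v_l(z))$, and*

$$M(0)=\lambda I,\qquad M_{il}'(0)z=\frac{d}{dt}\Big|_{t=0}(a_{tz}-\lambda b_{tz})(v_i,v_l).$$

*Proof.* The operator on $H^1_0$ defined by $a_z(\mathcal K_zf,v)=b_z(f,v)$ is compact, symmetric with respect to $a_z$, and analytic in $z$. Its Riesz projection around $1/\lambda$ is analytic and has rank $k$. Apply it to $v_1,\dots,v_k$ and orthonormalize with respect to $b_z$.

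Now differentiate $M_{il}-\lambda\delta_{il}=(a_z-\lambda b_z)(v_i(z),v_l(z))$ at $z=0$. The terms containing derivatives of the basis vanish by the eigenvalue equation. ∎

Let $q\in Q^{\rm ad}\cap C^{1,\tau}$ and $\rho=1+q$. On the interface, $\nu$ denotes the outer normal of $\Omega_{q,0}$ and $\nabla_\Gamma$ the tangential gradient. The subscripts $-$ and $+$ denote the inner and outer traces. For eigenfunctions $u,v$ we define, on $\{\rho<R\}$,

$$g[u,v](\omega)=(d-1)\rho(\omega)^{n-1}\big(\nabla_\Gamma u\cdot\nabla_\Gamma v+d\,\partial_\nu u_-\,\partial_\nu v_-\big)\big(\rho(\omega)\omega\big). \tag{9}$$

For the first eigenvalue, the next formula is the known shape derivative, cf. [5].

**Lemma 2.8.** *Let $q\in Q^{\rm ad}\cap C^{1,\tau}$. For the forms (5) we have $M'_{il}(0)\psi=\int_{\mathbb S}g[v_i,v_l]\,\psi$.*

*Proof.* Write $u=v_i$ and $v=v_l$. Differentiating (5) gives $M_{il}'(0)\psi=\int_\Omega\mathsf T:DF$, where

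$$\mathsf T=(\mu_q\nabla u\cdot\nabla v-\lambda uv)I-\mu_q(\nabla u\otimes\nabla v+\nabla v\otimes\nabla u).$$

In each phase $\operatorname{div}\mathsf T=0$ by (2), and $\mathsf T$ is continuous up to the interface by Corollary 2.6. So the integral equals $\int F\cdot(\mathsf T_--\mathsf T_+)\nu\,ds$, taken over the interface.

The transmission conditions say that $u$, $\nabla_\Gamma u$ and $\mu_q\partial_\nu u$ do not jump, and likewise for $v$. Hence the tangential part of $\mathsf T\nu$ does not jump, while

$$\nu\cdot(\mathsf T_--\mathsf T_+)\nu=(d-1)\nabla_\Gamma u\cdot\nabla_\Gamma v+(d^2-d)\,\partial_\nu u_-\partial_\nu v_- .$$

Finally, $F\cdot\nu\,ds=\psi\rho^{n-1}d\omega$. ∎

### 2.6 Higher regularity of the optimal control

Throughout this subsection, $\bar q$ is a local solution of (4).

#### 2.6.1 An estimate for the two-obstacle problem

Since $\bar q$ is not yet known to be continuous, we cannot separate the two obstacles by localization. We use a smoothing operator which respects both.

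Locally, $R$ is the minimum of finitely many smooth functions $2/|\omega_i|$ with uniformly bounded second derivatives. Hence $\Delta R\le K$ in the sense of distributions for some $K=K(n)\ge1$. Put

$$L=\Delta-K,\qquad J_h=(1-hL)^{-1}\quad(h>0).$$

**Lemma 2.9.** *The operator $J_h$ maps $Q^{\rm ad}$ into itself.*

*Proof.* Let $q\in Q^{\rm ad}$. Since $R\ge2$, we have $L(R-1)\le0$. Since $\bar\varepsilon<1$, we have $L(\bar\varepsilon-1)\ge0$. So both $z=J_hq-(R-1)$ and $z=\bar\varepsilon-1-J_hq$ lie in $H^1(\mathbb S)$ and satisfy $(1-hL)z\le0$. Testing with the positive part of $z$ gives $z\le0$. ∎

**Lemma 2.10.** *Let $U\subset\mathbb S$ be open, $p\in Q^{\rm ad}$ and $c_0\ge0$. Assume that*

$$(p,z-p)_Q\ge-c_0\|z-p\|_{L^1(\mathbb S)} \tag{10}$$

*for all $z\in Q^{\rm ad}$ such that $z-p$ has compact support in $U$. Then $\Delta p\in H^1_{\rm loc}(U)$, and for every $B_r\subset U$*

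$$\|\Delta p\|^2_{L^\infty(B_{r/2})}\le c\,r^{-N}\int_{B_r}|\Delta p|^2+c,\qquad c=c(n,c_0). \tag{11}$$

*Proof.* Let $w=Lp$. Since $\mathcal A=L^2+(2K-1)L+K^2-K+1$ and $|p|\le2\sqrt n$, we can write

$$(p,\psi)_Q=\int wL\psi+\int f\psi\qquad\text{with } |f|\le c(|w|+1).$$

Put $w_h=J_hw\in H^2(\mathbb S)$. Then

$$J_hp-p=hw_h,\qquad w_h-w=hLw_h,\qquad w_h\to w\ \text{ in }L^2\text{ as }h\to0 .$$

Let $\zeta\in C_c^\infty(U)$ with $|\zeta|\le1$. By Lemma 2.9, $z=(1-\zeta^2)p+\zeta^2J_hp$ is admissible. So (10) gives

$$0\le\int w_hL(\zeta^2w_h)-\int(w_h-w)L(\zeta^2w_h)+\int\zeta^2(|f|+c_0)|w_h| .$$

Integration by parts shows that the first integral is at most $-\int\zeta^2|\nabla w_h|^2+\frac12\int w_h^2\Delta(\zeta^2)$. In the second integral we insert

$$L(\zeta^2w_h)=\zeta^2Lw_h+4\zeta\nabla\zeta\cdot\nabla w_h+w_h\Delta(\zeta^2)$$

and use $(w_h-w)Lw_h=h|Lw_h|^2\ge0$. With $L^2$ norms, this yields

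$$\|\zeta\nabla w_h\|^2\le\frac12\int w_h^2\Delta(\zeta^2)+\int\zeta^2(|f|+c_0)|w_h|+c_\zeta\|w_h-w\|\big(\|\zeta\nabla w_h\|+\|w_h\|\big).$$

Thus $\|\zeta\nabla w_h\|$ stays bounded, and $w\in H^1_{\rm loc}(U)$. Letting $h\to0$, we find that $W=w^2+1$ satisfies

$$\int W(\Delta\psi+c\psi)\ge0\qquad\text{for }\psi=\zeta^2 ,$$

with $c=c(n,c_0)$. By homogeneity, the restriction $|\zeta|\le1$ can be dropped. Any $0\le\psi\in C_c^\infty(U)$ is the limit in $C_c^\infty(U)$ of the squares $(\chi\sqrt{\psi+\epsilon})^2$, where $\chi$ is a cutoff equal to one on $\operatorname{supp}\psi$. Hence $\Delta W+cW\ge0$ in $U$.

Mollifying $W$ over the rotation group preserves this inequality on smaller sets. The local maximum principle [9, Theorem 9.20] therefore gives $\|W\|_{L^\infty(B_{r/2})}\le cr^{-N}\int_{B_r}W$. Since $p$ is bounded, this is (11). ∎

#### 2.6.2 Regularity across the contact set

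**Lemma 2.11.** *We have $\bar q\in C^{1,\tau}(\mathbb S)$, with $\tau$ from Lemma 2.4.*

*Proof.* For $n=2$ this is the Sobolev embedding. Let $n\ge3$ and $\kappa=N-2+2\tau\in(0,N)$. Given $B_r$, let $p$ be the element of least norm in the closed convex set

$$\{z\in Q^{\rm ad}\mid z=\bar q\text{ outside }B_r\}.$$

Then $p$ satisfies (10) with $U=B_r$ and $c_0=0$. Also $(p,\bar q-p)_Q\ge0$, which implies

$$\|\bar q-p\|_Q^2\le(\bar q,\bar q-p)_Q\qquad\text{and}\qquad\|\bar q-p\|_Q^2\le\|\bar q\|_Q^2-\|p\|_Q^2 .$$

The first inequality gives $\|\bar q-p\|_Q\le c\|\bar q\|_{H^2(B_r)}$. This tends to zero with $r$, uniformly in the center of the ball. So there is $r_0>0$ such that $j(\bar q)\le j(p)$ whenever $r\le r_0$. The second inequality and (7) then give

$$\|\bar q-p\|_Q^2\le c\,r^\kappa .$$

Let $\Psi(s)=\int_{B_s}|\Delta\bar q|^2$ for concentric balls. Combining the last estimate with (11) for $p$, we obtain

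$$\Psi(s)\le c\,(s/r)^N\Psi(r)+c\,r^\kappa\qquad(0<s\le r\le r_0).$$

Since $\kappa<N$, Campanato's iteration lemma [8, Chapter III, Lemma 2.1] gives $\Psi(s)\le cs^\kappa$. By Hölder's inequality, $\int_{B_s}|(1-\Delta)\bar q|\le cs^{N-1+\tau}$ for all balls.

The Green function $E$ of $1-\Delta$ satisfies $|\nabla_x^kE(x,y)|\le c\operatorname{dist}(x,y)^{2-N-k}$ for $k=1,2$. We represent $\bar q$ by $E$ and sum over dyadic annuli. This shows that $\nabla\bar q$ is bounded, and that its values at points of distance $t$ differ by at most

$$c\sum_{2^{-l}\le4t}2^{-l\tau}+c\,t\sum_{t\le2^{-l}\le4}2^{l(1-\tau)}\le c\,t^\tau .\qquad∎$$

The contact sets

$$Z_0=\{1+\bar q=\bar\varepsilon\},\qquad Z_1=\{1+\bar q=R\}$$

are now known to be compact and disjoint.

**Lemma 2.12.** *We have $\bar q\in C^{1,1}(\mathbb S)\cap H^3(\mathbb S)$, and $\mathcal A\bar q$ is a finite measure.*

*Proof.* Let $z\in Q^{\rm ad}\cap C^{1,\tau}$. For small $t>0$, the $C^{1,\tau}$ norm of $\bar q+t(z-\bar q)$ is at most $\|\bar q\|_{C^{1,\tau}}+1$. Local optimality and (8) give, as $t\to0$, inequality (10) for $p=\bar q$, with $c_0$ independent of $z$.

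A general $z\in Q^{\rm ad}$ is bounded, so $J_hz\in W^{2,s}$ for all $s<\infty$. Thus $J_hz\in Q^{\rm ad}\cap C^{1,\tau}$, and $J_hz\to z$ in $Q$. Hence (10) holds for all $z\in Q^{\rm ad}$. Lemma 2.10 with $U=\mathbb S$ gives $\Delta\bar q\in L^\infty\cap H^1$, and so $\bar q\in H^3$.

Inserting $z=\bar q\pm t\psi$ with $\psi\ge0$ in (10) shows that

$$c_0+\mathcal A\bar q\ge0\ \text{ on }\mathbb S\setminus Z_1,\qquad c_0-\mathcal A\bar q\ge0\ \text{ on }\mathbb S\setminus Z_0 .$$

Choose smooth cutoffs $\chi_0,\chi_1\ge0$ with disjoint supports and $\chi_l=1$ near $Z_l$. Then $\sigma_0=\chi_0(c_0+\mathcal A\bar q)$ and $\sigma_1=\chi_1(c_0-\mathcal A\bar q)$ are nonnegative finite measures with disjoint supports, and

$$\mathcal A\bar q=\sigma_0-\sigma_1+f,\qquad f\in L^\infty(\mathbb S). \tag{12}$$

For $n=2$ this completes the proof, since $H^3\subset C^2$.

Let $n\ge3$. Applying $E=(1-\Delta)^{-1}$ to (12) gives

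$$E\sigma_0-E\sigma_1=-\Delta\bar q+E\bar q-Ef\in L^\infty .$$

Each $E\sigma_l$ is bounded away from the support of $\sigma_l$. As the supports are disjoint, both potentials belong to $L^\infty$.

The kernel $E(x,y)$ is positive. It is comparable to $\operatorname{dist}(x,y)^{2-N}$ if $N\ge3$, and to $1+|\log\operatorname{dist}(x,y)|$ if $N=2$. The kernel of $\nabla^2\mathcal A^{-1}$, a pseudodifferential operator of order $-2$, is bounded by a multiple of the same expression. Hence (12) gives $|\nabla^2\bar q|\le c(E\sigma_0+E\sigma_1+1)\in L^\infty$. ∎

#### 2.6.3 The optimality system and analyticity

**Lemma 2.13.** *There are finitely many normalized eigenfunctions $v_l$, with eigenvalues among $\lambda_1(\bar q),\dots,\lambda_m(\bar q)$, and real numbers $\kappa_l$ such that $g=\sum_l\kappa_l\,g[v_l,v_l]$ satisfies*

$$\alpha\mathcal A\bar q\ge g\ \text{ on }\mathbb S\setminus Z_1,\qquad\alpha\mathcal A\bar q=g\ \text{ on }\mathbb S\setminus(Z_0\cup Z_1). \tag{13}$$

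*If $\Phi=\lambda_1-\lambda_2$, one can take $g=\sum_l\kappa_l\,g[v_l,v_l]-g[u_1,u_1]$, where the $v_l$ belong to $\lambda_2(\bar q)$, $\kappa_l\ge0$ and $\sum_l\kappa_l=1$.*

*Proof.* Let $\mathcal C$ be the convex cone of all $\psi\in C_c^\infty(\mathbb S\setminus Z_1)$ which are nonnegative near $Z_0$. For $\psi\in\mathcal C$, the control $\bar q+t\psi$ is admissible for small $t\ge0$.

For each distinct eigenvalue among $\lambda_1(\bar q),\dots,\lambda_m(\bar q)$, fix an orthonormal basis of the whole eigenspace. Let $\mathcal M(\psi)$ be the block diagonal matrix whose blocks are given by Lemma 2.8. By Lemma 2.7,

$$|\lambda_i(\bar q+t\psi)-\lambda_i(\bar q)|\le t|\mathcal M(\psi)|+O(t^2)\qquad(i\le m).$$

Since $\Phi$ is Lipschitz, local optimality implies

$$\max_{X\in\mathcal D}\big[\alpha(\bar q,\psi)_Q-X:\mathcal M(\psi)\big]\ge0\qquad\forall\psi\in\mathcal C, \tag{14}$$

where $\mathcal D$ is a large closed ball in the space of symmetric block diagonal matrices.

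If $\Phi=\lambda_1-\lambda_2$, we use that the right derivative of $\lambda_2$ is the smallest eigenvalue of the second block. Then (14) holds with $\mathcal D=\{\operatorname{diag}(-1,X_2)\mid X_2\ge0,\ \operatorname{tr}X_2=1\}$.

In both cases $\mathcal D$ is compact and convex. Given finitely many elements of $\mathcal C$, apply von Neumann's minimax theorem to $\mathcal D$ and their convex hull. It provides one $X\in\mathcal D$ which makes the bracket in (14) nonnegative for all of them. By compactness, one $X$ works for all of $\mathcal C$. Diagonalizing its blocks gives the $v_l$ and $\kappa_l$. The equality in (13) follows by using $\pm\psi$. ∎

We need the following theorem of Morrey [17, Sections 6.7 and 6.8]; see also [11].

**Theorem 2.14.** *Let a vector function be smooth in a half ball $\{|(y,t)|<r,\ t\ge0\}$ and solve a nonlinear system with boundary conditions on $\{t=0\}$. Assume that all equations are analytic in the variables, the unknowns and their derivatives. Assume also that, for some Douglis–Nirenberg weights, the linearization at the solution is properly elliptic and satisfies the complementing condition. Then the solution is analytic up to $\{t=0\}$.*

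**Theorem 2.15.** *Let $n\ge2$, $d>0$, $\alpha>0$ and $\bar\varepsilon\in(0,1)$, and let $\Phi$ be locally Lipschitz. Every local solution $\bar q$ of (4) has the following properties.*

1. *It belongs to $C^{1,1}(\mathbb S)\cap H^3(\mathbb S)$ and satisfies (13). All its eigenfunctions are Lipschitz on $\Omega$.*
2. *It is real analytic on $\mathbb S\setminus(Z_0\cup Z_1)$. Every eigenfunction is analytic, from either side, up to the corresponding part of the interface.*
3. *If $n=2$, then $\bar q'''$ has bounded variation. In particular, $\bar q\in C^{2,1}(\mathbb S)$.*

*Proof.* Parts 1 and 3 follow from Lemmas 2.12 and 2.13 and Corollary 2.6. We prove part 2 near a point of $\mathbb S\setminus(Z_0\cup Z_1)$. Any given eigenfunction can be added to the $v_l$ with coefficient zero.

By Corollary 2.6, $g\in C^{0,\tau/4}$. So (13) and Schauder theory give $\bar q\in C^{4,\tau/4}$ locally. If $\bar q\in C^{k,\tau/4}$, then Schauder theory for transmission problems [19] shows that the eigenfunctions are $C^{k,\tau/4}$ up to the interface from both sides. Then $g\in C^{k-1,\tau/4}$, and hence $\bar q\in C^{k+3,\tau/4}$. By induction, $\bar q$ is smooth and the eigenfunctions are smooth from both sides.

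Choose an analytic chart $y\mapsto\omega(y)$ centered at the point. Let $P(y,t)$, $t\ge0$, be the Poisson integral of a smooth compactly supported function which equals $1+\bar q(\omega(y))$ near $y=0$. For a constant $C>\sup|\partial_tP|$, put

$$Y_\pm(y,t)=\big(P(y,t)\pm Ct\big)\,\omega(y).$$

These are diffeomorphisms of a small half ball onto one-sided neighborhoods in the outer and the inner phase, respectively. The coefficients

$$\gamma_\pm=|\det DY_\pm|,\qquad A_\pm=\gamma_\pm DY_\pm^{-1}DY_\pm^{-T}$$

are analytic functions of $(y,t,P,\nabla P)$. Let $\mu_+=1$ and $\mu_-=d$, let $v_l^\pm=v_l\circ Y_\pm$, and let $\lambda^{(l)}$ be the eigenvalue of $v_l$. Then

$$\mu_\pm\operatorname{div}(A_\pm\nabla v_l^\pm)+\lambda^{(l)}\gamma_\pm v_l^\pm=0,\qquad\Delta_{y,t}P=0\qquad(t>0),$$

$$v_l^+=v_l^-,\qquad\sum_\pm\mu_\pm A_\pm\nabla v_l^\pm\cdot e_t=0,\qquad\alpha\mathcal A(P-1)=g\qquad(t=0).$$

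Here $\mathcal A$ acts in $y$ and has analytic coefficients. By (9), $g$ is an analytic function of $y$, $P$, $\nabla P$ and the $\nabla v_l^-$.

We assign the weight $2$ to each $v_l^\pm$ and the weight $3$ to $P$. The interior equations get the weights $0$ and $-1$, and the boundary conditions the weights $-2$, $-1$ and $1$, in the order written. The equations for $v_l^\pm$ contain at most second derivatives of $P$, and the flux conditions at most first derivatives of $P$. The function $g$ contains only first derivatives of the unknowns. All these terms are of lower order, so the principal part of the linearization decouples. Its interior equations are real scalar elliptic equations of second order, and are therefore properly elliptic.

To check the complementing condition, freeze the coefficients and consider solutions of the form $e^{i\xi\cdot y}$ times a decaying function of $t$, with $\xi\ne0$.

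- The component corresponding to $P$ is $c\,e^{i\xi\cdot y-|\xi|t}$. The principal symbol of $\mathcal A$ does not vanish at $\xi$, so $c=0$.
- For a pair $v^\pm$, multiply the equations by $\overline{v^\pm}$, integrate in $t$ and add. The boundary terms cancel, which leaves $\sum_\pm\int_0^\infty\mu_\pm A_\pm\nabla v^\pm\cdot\overline{\nabla v^\pm}\,dt=0$. Hence $v^\pm=0$.

By Theorem 2.14, $P$ and the $v_l^\pm$ are analytic up to $t=0$. So are $Y_\pm$ and their inverses, and part 2 follows. ∎

**Corollary 2.16.** *There is $\alpha_0=\alpha_0(n,d,\bar\varepsilon,\Phi)$ such that, for $\alpha\ge\alpha_0$, every solution of (4) has empty contact set and is analytic on $\mathbb S$.*

*Proof.* The inequality $j(\bar q)\le j(0)$ gives $\|\bar q\|_Q^2\le c/\alpha$. For global minimizers one can take $r_0=1$ in Lemma 2.11, so the $C^{1,\tau}$ bound is uniform for $\alpha\ge1$. Hence $\bar q\to0$ uniformly as $\alpha\to\infty$, and Theorem 2.15 applies with $Z_0=Z_1=\emptyset$. ∎

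## 3 The spectral gap in the plane

In this section $n=2$ and $\Phi=\lambda_1-\lambda_2$. We write $\omega=(\cos\varphi,\sin\varphi)$, and call a control *symmetric* if it is invariant under the symmetry group of the square. We have $\Lambda_1=2\pi^2/16$ and $\Lambda_2=\Lambda_3=5\pi^2/16<\Lambda_4$.

### 3.1 Uniqueness and stability for large $\alpha$

**Lemma 3.1.** *If $q\in Q^{\rm ad}$ is symmetric and $1/2<d<2$, then $\lambda_2(q)=\lambda_3(q)<\lambda_4(q)$.*

*Proof.* Split the spectrum according to the parities in $x_1$ and $x_2$. The two mixed classes are exchanged by the diagonal reflection, so they have the same lowest eigenvalue $\lambda^*\le\max\{1,d\}\,5\pi^2/16$.

This is the first Dirichlet eigenvalue of (2) on a half square. It is therefore simple within each mixed class. It is also strictly smaller than the first eigenvalue on a quarter square, which is the bottom of the odd-odd class.

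The even-even class contains $\lambda_1(q)$. Its second eigenvalue is at least $\min\{1,d\}\,10\pi^2/16>\lambda^*$. ∎

**Theorem 3.2.** *Let $n=2$, $\Phi=\lambda_1-\lambda_2$ and $d_1>1$. There is $c^*=c^*(d_1,\bar\varepsilon)$ such that, for $1/d_1\le d\le d_1$ and $\alpha>c^*|d-1|$, problem (4) has exactly one solution $\bar q$. It is symmetric and analytic, has empty contact set, and satisfies*

$$j(q)\ge j(\bar q)+\frac\alpha4\|q-\bar q\|_Q^2\qquad\forall q\in Q^{\rm ad}. \tag{15}$$

*If moreover $1/2<d<2$, then $\lambda_2(\bar q)$ has multiplicity exactly two.*

*Proof.* By compactness, it suffices to treat $d$ near a fixed value $d_*$. Since $Q\hookrightarrow C^1$, we can apply Lemma 2.7 to the forms (5) at the control $0$, with $\Sigma=\mathbb S$ and parameter $(q,d-d_*)$. We obtain $r>0$, a scalar function $M_1$ and a matrix function $M_2$, both analytic and with bounded derivatives up to order three, such that

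$$\lambda_1(q)-\lambda_2(q)=\max_{|\xi|=1}\big(M_1(q,d)-\xi\cdot M_2(q,d)\xi\big)\qquad\text{for }\|q\|_Q\le r .$$

We take $r$ so small that $\bar\varepsilon<1+q<2$ on this ball.

We claim that $\|D_q^2M_i\|\le c|d-1|$. If $d_*\ne1$, this holds because $d$ stays away from $1$. If $d_*=1$, all eigenvalues of the symmetric matrix $M_i(q,1)$ equal $\Lambda_i$. So $M_i(q,1)$ is constant, and the claim follows from the bound on the third derivatives.

Consequently, for $c^*$ large, $j-\frac\alpha4\|\cdot\|_Q^2$ is a maximum of convex functions on the ball, and hence is convex there.

By (3), the oscillation of $\lambda_1-\lambda_2$ on $Q^{\rm ad}$ is at most $(\Lambda_1+\Lambda_2)|d-1|$. For $c^*$ large, this is at most $\alpha r^2/32$. Every solution therefore satisfies $\|\bar q\|_Q\le r/4$, and convexity gives (15) for $\|q\|_Q\le r$. If $\|q\|_Q>r$, then $\|q-\bar q\|_Q\le\frac54\|q\|_Q$, and

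$$j(q)-j(\bar q)\ge j(q)-j(0)\ge\tfrac{15}{32}\alpha\|q\|_Q^2\ge\tfrac\alpha4\|q-\bar q\|_Q^2 .$$

This proves (15), and with it uniqueness. Since $j$ is invariant under the symmetries of the square, $\bar q$ is symmetric. The remaining claims follow from Theorem 2.15 and Lemma 3.1. ∎

### 3.2 Contact and loss of regularity for small $\alpha$

With $\xi_i=\pi x_i/4$, the first three normalized eigenfunctions of the Laplacian are

$$\phi_1=\tfrac12\cos\xi_1\cos\xi_2,\qquad\phi_2=\tfrac12\sin2\xi_1\cos\xi_2,\qquad\phi_3=\tfrac12\cos\xi_1\sin2\xi_2 .$$

Put $G=\frac12\big(|\nabla\phi_2|^2+|\nabla\phi_3|^2\big)-|\nabla\phi_1|^2$. This function changes sign, but its radial integrals up to the boundary do not.

**Lemma 3.3.** *If $0\le\rho<R(\omega)$, then $\int_\rho^{R(\omega)}G(r\omega)\,r\,dr>0$.*

*Proof.* With $C_i=\cos2\xi_i$, we have

$$\tfrac{64}{\pi^2}|\nabla\phi_1|^2=\tfrac12(1-C_1C_2),\qquad\tfrac{64}{\pi^2}|\nabla\phi_2|^2=2C_1^2(1+C_2)+\tfrac12(1-C_1^2)(1-C_2).$$

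The formula for $\phi_3$ follows by exchanging the indices. In terms of $a=C_1+C_2$ and $b=C_1-C_2$, this gives

$$\tilde G:=\tfrac{256}{\pi^2}G=\tfrac14a(5a-2)(a+2)+b^2\big(1-\tfrac54a\big).$$

Thus $\tilde G\ge0$ if $a\le0$ or $\frac25\le a\le\frac45$. If $a\ge\frac45$, then $|b|\le2-a$ gives $\tilde G\ge8a^2-10a+4>0$. If $0<a<\frac25$, then $\tilde G\ge-\frac3{25}+\frac12b^2$.

By symmetry, it suffices to consider a ray $(\xi_1,\xi_2)=(s,ts)$ with $0\le s\le\pi/2$ and fixed $t\in[0,1]$. On it $\tilde G$ is analytic and equals $16$ at $s=0$, so its zeros are isolated. This proves the claim if $\tilde G\ge0$ on the interval of integration.

Otherwise, note that $a$ decreases strictly along the ray, with $|a'|=2\sin2s+2t\sin2ts\le4$. At every point where $\tilde G<0$, we have $0<a<\frac25$ and $|b|<\frac12$. Hence $|C_1|,|C_2|<\frac12$, which means $2s,2ts\in(\pi/3,2\pi/3)$. It follows that $t>\frac12$, and that $|a'|>2$ at all such points. In particular, $a(\pi/2)=-1+\cos\pi t<-1$.

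Let $s_0$ be the zero of $a$. The set $\{\tilde G<0\}$ lies in $(0,s_0)$ and has measure at most $\frac15$. Its contribution to $\int\tilde Gs\,ds$ is therefore at least $-\frac3{125}s_0$. The interval of integration also contains $(s_0,\pi/2)$. Since $\tilde G\ge|a|/2$ for $-1\le a\le0$, this interval contributes at least

$$\frac{s_0}4\int_{-1}^0\frac{|a|}2\,da=\frac{s_0}{16}>\frac3{125}s_0 .\qquad∎$$

**Theorem 3.4.** *Let $n=2$ and $\Phi=\lambda_1-\lambda_2$. There is $\beta_0>0$ such that for each $\beta\in(0,\beta_0)$ there is $d_0=d_0(\beta,\bar\varepsilon)>1$ with the following property. If $1<d<d_0$ and $\alpha=\beta(d-1)$, then every solution $\bar q$ of (4) satisfies*

$$Z_1\ne\emptyset\qquad\text{and}\qquad\bar q\notin C^3(\mathbb S).$$

*In particular, $\bar q\notin H^4(\mathbb S)$, and the problem with the strict constraint $1+q<R$ has no solution.*

*Proof.* Let $\delta=d-1$, and assume $0<\delta\le\beta$ with $\beta$ small. Write $\rho=1+\bar q$, $w=R-\rho\ge0$ and $I=(0,\pi/4)$. The constants $c,c'>0$ below do not depend on $\beta$, $\delta$ or $\bar q$.

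*Step 1: an energy bound.* Apply Lemma 2.7 to $a_z(u,v)=((1+z)\nabla u,\nabla v)$ and $b_z(u,v)=(u,v)$, with $z\in L^\infty(\Omega)$. Taking traces and $z=\delta\chi_{\Omega_{q,0}}$, we find, uniformly in $q\in Q^{\rm ad}$,

$$\lambda_1-\lambda_2\ \ge\ \lambda_1-\tfrac12(\lambda_2+\lambda_3)=d(\Lambda_1-\Lambda_2)+\delta\int_{\Omega_{q,1}}G+O(\delta^2).$$

For symmetric $q$ the inequality is an equality, by Lemma 3.1.

Let $\ell=\beta^{1/3}$, and define a symmetric control $p$ by

$$1+p=R-\sqrt2\,\ell^{-1}\big(\varphi-\tfrac\pi4+\ell\big)_+^2\qquad\text{on }[0,\pi/4].$$

On this interval $R=2/\cos\varphi$, so $p'$ vanishes at both endpoints. Thus $p\in Q^{\rm ad}$, with $\|p\|_Q^2\le c/\ell$ and $|\Omega_{p,1}|\le c\ell^2$. The inequality $j(\bar q)\le j(p)$ now yields

$$\int_{\Omega_{\bar q,1}}G+\frac\beta2\|\bar q\|_Q^2\le c\,\beta^{2/3}.$$

The radial integrals in Lemma 3.3 are nonnegative. By compactness, they have a positive lower bound on $\{\rho\le R-\epsilon\}$ for each $\epsilon>0$. Therefore

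$$\|\bar q\|_Q^2\le c\,\beta^{-1/3},\qquad\|w\|_{L^1}\to0\ \text{ as }\beta\to0, \tag{16}$$

uniformly in $\delta$ and $\bar q$.

*Step 2: contact points avoid the corners.* We claim that

$$\tfrac\pi4-\varphi_0\ge c'\beta^{1/3}\qquad\forall\varphi_0\in Z_1\cap I. \tag{17}$$

We may assume $\ell_0=\pi/4-\varphi_0\le\pi/8$. Since $w$ has a minimum at $\varphi_0$, we have $\rho'(\varphi_0)=R'(\varphi_0)\ge R'(\pi/8)>0$. On the other hand,

$$\rho(\varphi_0+2\ell_0)\le R(\varphi_0+2\ell_0)=R(\varphi_0)=\rho(\varphi_0).$$

So $\rho'\le0$ somewhere in $(\varphi_0,\varphi_0+2\ell_0)$. This gives $R'(\pi/8)\le\sqrt{2\ell_0}\,\|\bar q\|_Q$, and (17) follows from (16).

*Step 3: the right hand side of (13).* Fix $\beta$. By Lemma 2.7, each normalized eigenfunction for $\lambda_2(\bar q)$ lies within $c\delta$, in $H_0^1$, of a normalized combination of $\phi_2$ and $\phi_3$. Likewise, $u_1(\bar q)$ lies within $c\delta$ of $\pm\phi_1$.

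By (16) and Corollary 2.6, the differences are bounded in $C^{1,1/8}(\overline{\Omega_{\bar q,0}})$ independently of $\delta$, and the domains $\Omega_{\bar q,0}$ are uniformly Lipschitz. So the gradients of the differences tend to zero uniformly on $\overline{\Omega_{\bar q,0}}$ as $\delta\to0$. By (9) and Lemma 2.13,

$$\big|\delta^{-1}g-\rho\,G_X(\rho\omega)\big|\le e_\beta(\delta)\quad\text{on }\mathbb S\setminus Z_1,\qquad\lim_{\delta\to0}e_\beta(\delta)=0. \tag{18}$$

Here $e_\beta$ does not depend on $\bar q$, and

$$G_X=\sum_{k,l=2}^3X_{kl}\nabla\phi_k\cdot\nabla\phi_l-|\nabla\phi_1|^2$$

for some positive semidefinite matrix $X$ of trace one, which may depend on $\bar q$.

After applying a symmetry of the square to $\bar q$, we may assume $X_{22}\ge\frac12$ and $X_{23}\ge0$. For $\varphi\in I$, the point $R\omega$ has $\xi_1=\frac\pi2$ and $\xi_2=\frac\pi2\tan\varphi$. Hence

$$G_X(R\omega)=\tfrac{\pi^2}{64}\cos^2\xi_2\,\big(4X_{22}+8X_{23}\sin\xi_2+4X_{33}\sin^2\xi_2-1\big)\ge c'\big(\tfrac\pi4-\varphi\big)^2 . \tag{19}$$

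*Step 4: conclusion.* Suppose that $Z_1=\emptyset$ or $\bar q\in C^3$. In the second case, the measure $\mathcal A\bar q$ has no atoms. So in both cases (13) remains valid across isolated points of $Z_1$.

Assume first that $Z_1$ has no accumulation point in $I$. Then $\alpha\mathcal A\bar q\ge g$ on $I$. Test this with a fixed function $0\le\psi\in C_c^\infty(I)$, $\psi\neq0$. By (16), (18) and (19),

$$c\,\beta^{5/6}\ge\beta(\bar q,\psi)_Q\ge\delta^{-1}\int g\psi\ge c'-c\|w\|_{L^1}-c\,e_\beta(\delta).$$

This is impossible if first $\beta$ and then $\delta$ are small.

Otherwise $Z_1\neq\emptyset$, and so $\bar q\in C^3$. By (17), $Z_1$ has a largest accumulation point $\varphi_0$ in $I$. By Rolle's theorem, $w$ and its first three derivatives vanish at $\varphi_0$. A short interval to the right of $\varphi_0$ contains no point of $Z_0$ and only isolated points of $Z_1$. On this interval, (13) gives

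$$\beta(w''''-w''+w)=\beta\mathcal A(R-1)-\delta^{-1}g .$$

By (17), (18) and (19), the upper limit of the right hand side as $\varphi\downarrow\varphi_0$ is at most

$$c\beta-c'\beta^{2/3}+e_\beta(\delta).$$

This is negative if first $\beta$ and then $\delta$ are small. So $w''''<0$ a.e. just to the right of $\varphi_0$. Four integrations give $w<0$ there, a contradiction.

Hence $Z_1\ne\emptyset$ and $\bar q\notin C^3$. Since $H^4\subset C^3$, also $\bar q\notin H^4$. By Remark 2.1 and Lemma 2.2, the strict constraint does not change the infimum of $j$. A minimizer under that constraint would thus solve (4) with $Z_1=\emptyset$, which we have just excluded. ∎
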